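# DOUGLAS–RACHFORD SPLITTING WITH VARIABLE STEP SIZES: SHARP CONDITIONS FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas–Rachford method for two maximal monotone operators is known to converge weakly when its step sizes stay in a compact subset of $]0,+\infty[$ and have bounded variation. We show that, within such a set, they may also deviate from a sequence of bounded variation at a square-summable average rate. In particular, they need not converge. For the unrelaxed method and nonincreasing rates this is sharp: if the permitted variation is not summable, or the permitted rate is not square-summable, some permitted sequence produces an unbounded orbit in Hilbert space. For the unrelaxed method with summable errors we also characterize convergence within two classes of rarely changing step sizes. Every nonconstant periodic sequence makes that method diverge on a linear problem in $\mathbb R^4$. Finally, convergence holds for all Krasnosel'skiĭ–Mann relaxation sequences if and only if the logarithms of the step sizes have bounded variation.

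**Keywords:** Adaptive step size; Douglas–Rachford method; Monotone inclusion; Nonstationary iteration; Partial inverse.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $A,B\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone. We consider the inclusion $0\in Ax+Bx$ and its Kuhn–Tucker set
$$Z=\{(x,u)\in\mathcal H^2\mid -u\in Ax,\ u\in Bx\}.$$
By a *problem* we mean such a triple $(\mathcal H,A,B)$ with $Z\neq\varnothing$.

Combettes [7] derived the proximal point, forward-backward and Douglas–Rachford methods from a single nonstationary iteration of averaged operators. In the first two methods the step size may change freely within a compact range. In the Douglas–Rachford method [8, 12] it has to be constant. The reason is that the firmly nonexpansive operator
$$T_\gamma=J_{\gamma A}(2J_{\gamma B}-\mathrm{Id})+\mathrm{Id}-J_{\gamma B}$$
has the fixed point set $\{x+\gamma u\mid(x,u)\in Z\}$, which moves with $\gamma$. Yet the step size is routinely changed in practice, notably in the alternating direction method of multipliers, where it is the penalty parameter [5, 10].

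The variable-step iteration is naturally written on the graph of $B$ [13]. For $w=(x,u)\in\operatorname{gr}B$, $\gamma>0$ and $\nu\in[0,2]$, set
$$d_\gamma w=x-J_{\gamma A}(x-\gamma u),$$
and let $S_{\gamma,\nu}w$ be the unique point $(x^+,u^+)\in\operatorname{gr}B$ such that
$$x^++\gamma u^+=x+\gamma u-\nu\,d_\gamma w.\tag{1.1}$$

**Algorithm 1.1** Given step sizes $\gamma_n>0$ and relaxations $\nu_n\in\,]0,2[$, an *orbit* is a sequence $w_n=(x_n,u_n)$ in $\operatorname{gr}B$ whose errors
$$\varepsilon_n=\|w_{n+1}-S_{\gamma_n,\nu_n}w_n\|$$
are summable. The orbit is *exact* if $\varepsilon_n\equiv0$.

For $\gamma_n\equiv\gamma$, an exact orbit is the usual relaxed iteration of $T_\gamma$ in the variable $x_n+\gamma u_n$.

**Definition 1.2** The sequence $(\gamma_n)$ is *admissible* if, for $\nu_n\equiv1$, every orbit of every problem converges weakly to a point of $Z$.

For step sizes in a compact subset of $]0,+\infty[$, the hypotheses of the general convergence theorems known to us amount to
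$$\sum_n|\gamma_{n+1}-\gamma_n|<+\infty.\tag{1.2}$$
This is the case in He, Yang and Wang [10], in Lorenz and Tran-Dinh [13], and in the relocated iterations of [1, 2]. For the different recursion that composes the operators $T_{\gamma_n}$ directly, Liang, Fadili and Peyré [11] assume summable deviations from a limit. We are not aware of earlier necessary conditions.

Our results are as follows. In (a)–(c), the step sizes and the reference sequence $(g_n)$ lie in a compact subset of $]0,+\infty[$.

**(a) Safeguards.** Suppose that
$$|g_{n+1}-g_n|\le\delta_n\quad(n\in\mathbb N),\qquad\sum_{n=l}^m|\gamma_n-g_n|\le\beta+\sum_{n=l}^m\eta_n\quad(l\le m).\tag{1.3}$$
If $\sum\delta_n<+\infty$ and $\sum\eta_n^2<+\infty$, then $(\gamma_n)$ is admissible (Theorem 3.1). For nonincreasing $(\eta_n)$, both conditions are necessary for (1.3) to guarantee convergence (Corollary 5.3).

**(b) Rare changes.** Let $(n_k)$ have nondecreasing gaps $L_k\ge2$. If $\sum1/L_k<+\infty$ and the step size is constant between consecutive $n_k$, then admissibility is equivalent to (1.2) (Corollary 5.4). If instead one value is used at the indices $n_k$ and another value elsewhere, then admissibility is equivalent to $\sum1/L_k<+\infty$ (Theorem 6.3).

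**(c) Frequent changes.** Every admissible sequence satisfies $\sum_{n<N}|\gamma_{n+1}-\gamma_n|^2=O(\sqrt N)$. A nonconstant periodic sequence fails already in $\mathbb R^4$, however close its values are (Theorem 6.1).

**(d) Arbitrary relaxations.** Convergence holds for all relaxations with $\sum\nu_n(2-\nu_n)=+\infty$, as in [7, Corollary 5.2], if and only if $(\log\gamma_n)$ has bounded variation (Theorem 4.1).

We do not obtain a description of all individual admissible sequences; see Remark 6.4.

Section 2 collects preliminary facts, and section 3 contains the convergence theorem. Section 4 treats problems built from two lines. Sections 5 and 6 study slow and abrupt changes of the step size, which cause divergence by different mechanisms.

## 2 Preliminary results

### 2.1 Notation

We write $J_A=(\mathrm{Id}+A)^{-1}$. The projector and the normal cone operator of a closed subspace $V$ are $P_V$ and $N_V$. For $w=(x,u)\in\mathcal H^2$ we set $|w|_\gamma=\|x+\gamma u\|$.

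We fix $\Gamma>1$. Except in section 4, all step sizes lie in $[1/\Gamma,\Gamma]$. The letter $C$ denotes positive constants, which depend only on $\Gamma$ unless stated otherwise.

We use the following standard facts [3]. Every monotone subset of $\mathcal H^2$ lies in the graph of a maximal monotone operator, and such a graph is sequentially weakly-strongly closed. If nonnegative numbers satisfy $\alpha_{n+1}\le(1+a_n)\alpha_n+b_n$ with $(a_n)$ and $(b_n)$ nonnegative and summable, then $(\alpha_n)$ converges.

### 2.2 One step

Item (iv) below says that changing the step size causes an error proportional to the current residual.

**Lemma 2.1** *Let $\gamma,g\in[1/\Gamma,\Gamma]$, $\nu\in[0,2]$, $w,w'\in\operatorname{gr}B$ and $\bar w\in Z$. Set $S=S_{\gamma,\nu}$. Then:*

(i) $C^{-1}\|w-w'\|\le|w-w'|_\gamma\le C\|w-w'\|$.

(ii) $|Sw-Sw'|_\gamma\le|w-w'|_\gamma$, $\ \|d_\gamma w-d_\gamma w'\|\le|w-w'|_\gamma$, *and* $\|d_\gamma Sw\|\le\|d_\gamma w\|$.

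(iii) $|Sw-\bar w|_\gamma^2\le|w-\bar w|_\gamma^2-\nu(2-\nu)\|d_\gamma w\|^2$.

(iv) $\|d_\gamma w-d_gw\|\le\Gamma|\gamma-g|\,\|d_gw\|$ *and* $\|S_{\gamma,\nu}w-S_{g,\nu}w\|\le C\nu|\gamma-g|\,\|d_gw\|$.

*Proof.* (i): The cross term in $|w-w'|_\gamma^2$ is nonnegative because $B$ is monotone.

(ii) and (iii): In the variable $x+\gamma u$, the map $d_\gamma$ is the firmly nonexpansive operator $\mathrm{Id}-T_\gamma$, which vanishes at $\bar w$, and $S$ is $\mathrm{Id}-\nu(\mathrm{Id}-T_\gamma)$. This gives (iii) and the first two inequalities in (ii). For $\nu>0$, the third follows from the first with $w'=Sw$.

(iv): Set $y=x-d_gw$. Since $g^{-1}d_gw-u\in Ay$, we have
$$y=J_{\gamma A}\big(x-\gamma u+(\gamma/g-1)d_gw\big),$$
and the first inequality follows by nonexpansivity. Now set $(x^+,u^+)=S_{g,\nu}w$. By (1.1),
$$x^++\gamma u^+=x+\gamma u-\nu d_gw+(\gamma-g)(u^+-u),$$
and $\|u^+-u\|\le C\nu\|d_gw\|$ by (i). Subtract the equation defining $S_{\gamma,\nu}w$ and apply (i) again. □

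### 2.3 Two tools for constructing problems

Let $V$ be a closed subspace of $\mathcal H$ and let $K$ be maximal monotone with $0\in K0$. Set $B=N_V$ and let $A$ be Spingarn's partial inverse of $K$:
$$\operatorname{gr}A=\{(P_Vz+P_{V^\perp}v,\ P_Vv+P_{V^\perp}z)\mid v\in Kz\}.$$
Then $A$ is maximal monotone [15] and $(0,0)\in Z$. We call this the problem $(V,K)$. We identify $(x,u)\in\operatorname{gr}B=V\times V^\perp$ isometrically with $z=x-u$, and we set
$$M_\gamma=\gamma^{-1}P_V+\gamma P_{V^\perp}.$$

**Lemma 2.2** *In the problem $(V,K)$, we have $z^+=S_{\gamma,1}z$ if and only if $M_\gamma(z-z^+)\in Kz^+$.*

*Proof.* Equation (1.1) says that $y=x^++\gamma(u^+-u)$ equals $J_{\gamma A}(x-\gamma u)$. Equivalently, $a=(x-x^+)/\gamma-u^+$ belongs to $Ay$. With $v=M_\gamma(z-z^+)$, we have $y=P_Vz^++P_{V^\perp}v$ and $a=P_Vv+P_{V^\perp}z^+$. □

**Lemma 2.3** *Fix $(\gamma_n)$ and $\nu_n\equiv1$. Suppose that, for every $G>0$, some problem with $(0,0)\in Z$ has an orbit such that*
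$$\|w_0\|+\sum_n\varepsilon_n\le2\quad\text{and}\quad\sup_n\|x_n\|\ge G.$$
*Then some problem has an orbit with $(x_n)$ unbounded. The construction preserves exactness of the orbits, linearity of the graphs, and the property that $A$ and $B$ are normal cones to closed subspaces.*

*Proof.* Take $G=4^j$ for $j\in\mathbb N$, and multiply the $j$th orbit and the two corresponding graphs by $2^{-j}$. Form the Hilbert direct sum of these problems. All resolvents are nonexpansive and fix $0$, so they act componentwise on the whole sum, and the resulting operators are maximal monotone.

By Lemma 2.1(i)–(ii), for fixed $n$ the $n$th term of the $j$th scaled orbit has norm $O(2^{-j})$. The scaled orbits are therefore the components of one orbit, whose errors are summable. It satisfies $\sup_n\|x_n\|\ge2^j$ for every $j$. □

When applying this lemma we construct only finitely many terms of each orbit. The orbit is then continued by exact steps.

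## 3 Convergence of Algorithm 1.1

**Theorem 3.1** *Let $(\gamma_n)$ and $(g_n)$ lie in $[1/\Gamma,\Gamma]$, let $\beta\ge0$, and let $(\eta_n)$ be nonnegative. Suppose that:*

(i) $\sum_n|g_{n+1}-g_n|<+\infty$.

(ii) $\sum_{n=l}^m\nu_n|\gamma_n-g_n|\le\beta+\sum_{n=l}^m\nu_n\eta_n$ *whenever $l\le m$.*

(iii) $\sum_n\dfrac{\nu_n}{2-\nu_n}\eta_n^2<+\infty$ *and* $\sum_n\nu_n(2-\nu_n)=+\infty$.

*Then every orbit of every problem converges weakly to a point of $Z$.*

*Proof.* Here constants may depend on the parameter sequences and on the errors, but not on the indices $l,m,n$. Fix $\bar w\in Z$ and set
$$\delta_n=|g_{n+1}-g_n|,\quad e_n=\nu_n|\gamma_n-g_n|,\quad r_n=\|d_{g_n}w_n\|,\quad\xi_n=e_nr_n+\varepsilon_n,$$
$$\sigma_n=|w_n-\bar w|_{g_n},\qquad\hat\sigma_n=|S_{g_n,\nu_n}w_n-\bar w|_{g_n}.$$
Lemma 2.1(iv) gives $\|w_{n+1}-S_{g_n,\nu_n}w_n\|\le C\xi_n$. Hence Lemma 2.1 yields
$$r_{n+1}\le(1+\Gamma\delta_n)(r_n+C\xi_n),\tag{3.1}$$
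$$\hat\sigma_n^2\le\sigma_n^2-\nu_n(2-\nu_n)r_n^2,\qquad\sigma_{n+1}\le\hat\sigma_n+C(\delta_n\sigma_n+\xi_n).\tag{3.2}$$

*Step 1: an estimate for $\sum\xi_n$.* Define
$$b_0=\beta,\qquad b_{n+1}=\min\{\beta,\ b_n+\nu_n\eta_n-e_n\}.\tag{3.3}$$
If $l$ is the last index in $\{0,\dots,n\}$ with $b_l=\beta$, then $b_n=\beta+\sum_{j=l}^{n-1}(\nu_j\eta_j-e_j)$. Thus $0\le b_n\le\beta$ by (ii).

By (3.1), there is a constant $C_0$ such that $r_{n+1}\le\exp(C_0(\delta_n+e_n))\,r_n+C_0\varepsilon_n$. Set
$$\Phi_n=r_n\exp\Big((C_0+1)b_n-C_0\sum_{j<n}\delta_j\Big).$$
Then $C^{-1}r_n\le\Phi_n\le Cr_n$. Since $(e_n)$ and $(\nu_n\eta_n)$ are bounded,
$$\Phi_{n+1}\le\exp\big((C_0+1)\nu_n\eta_n-e_n\big)\Phi_n+C\varepsilon_n\le(1+C\nu_n\eta_n-C^{-1}e_n)\Phi_n+C\varepsilon_n.$$
Summation gives
$$\sum_{n=l}^m\xi_n\le C\Big(1+r_l+\sum_{n=l}^m\nu_n\eta_nr_n\Big).\tag{3.4}$$

*Step 2: boundedness.* For $l\le m$, set
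$$\Sigma=\max_{l\le n\le m+1}\sigma_n,\qquad\Delta^2=\sum_{n=l}^m\nu_n(2-\nu_n)r_n^2,\qquad\omega_l=\sum_{n\ge l}\delta_n+\Big(\sum_{n\ge l}\frac{\nu_n\eta_n^2}{2-\nu_n}\Big)^{1/2}.$$
For $l\le n\le m$, (3.2) gives
$$\sigma_{n+1}^2\le\sigma_n^2-\nu_n(2-\nu_n)r_n^2+C\Sigma(\delta_n\Sigma+\xi_n).$$
Summing, and using (3.4) and Cauchy–Schwarz, we obtain
$$\Sigma^2+\Delta^2\le2\sigma_l^2+C(1+r_l)\Sigma+C\omega_l(\Sigma^2+\Sigma\Delta).$$
Since $\omega_l\to0$, we can fix $l$ so that the last term is at most $(\Sigma^2+\Delta^2)/2$. Then $\Sigma$ and $\Delta$ are bounded independently of $m$. Hence $(w_n)$ is bounded, $\sum\nu_n(2-\nu_n)r_n^2<+\infty$, and, by (3.4), $\sum\xi_n<+\infty$. It now follows from (3.1) and (3.2) that $(r_n)$ and $(\sigma_n)$ converge. By (iii), $r_n\to0$.

*Step 3: weak convergence.* The operator $(y,u)\mapsto(Ay+u)\times(B^{-1}u-y)$ is maximal monotone and its set of zeros is $Z$ [6]. Write $d_n=d_{g_n}w_n$. The value of this operator at $(x_n-d_n,u_n)$ contains $(d_n/g_n,d_n)$, which tends to $0$. Therefore every weak cluster point of $(w_n)$ lies in $Z$.

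Let $g=\lim g_n$ and let $w,w'$ be weak cluster points. By Step 2, $|w_n-w|_g^2-|w_n-w'|_g^2$ converges. This expression is affine in $w_n$, so its limit equals both $-|w-w'|_g^2$ and $|w-w'|_g^2$. Lemma 2.1(i) gives $w=w'$. □

**Remark 3.2** For constant step sizes, Theorem 3.1 is essentially [7, Corollary 5.2] combined with Svaiter's theorem [16]. The choice $g_n=\gamma_n$ recovers (1.2).

For $\nu_n\equiv1$, the theorem covers every sequence with $\sum|\gamma_n-\gamma|^2<+\infty$ for some $\gamma>0$. It also allows an arbitrary step size in $[1/\Gamma,\Gamma]$ at each index $\lfloor k^a\rfloor$, with $a>2$, if $\gamma_n=g_n$ elsewhere.

The step sizes may be computed from the orbit by any rule. Condition (ii) can be enforced during the run by keeping the counter (3.3) nonnegative.

## 4 Problems built from two lines

Let $\mathcal H=\mathbb R^2=\mathbb C$, and let $B$ and $A$ be the normal cones to the lines $\mathbb R$ and $e^{i\phi}\mathbb R$. Write the points of $\operatorname{gr}B$ as $(p,iq)$ with $p,q$ real. The product of the two reflections is multiplication by $e^{2i\phi}$, so (1.1) reads
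$$p^++i\gamma q^+=\Big(1-\frac\nu2+\frac\nu2e^{2i\phi}\Big)(p+i\gamma q).\tag{4.1}$$

**Theorem 4.1** *For a sequence $(\gamma_n)$ in $]0,+\infty[$, the following are equivalent.*

(i) $\sum_n|\log(\gamma_{n+1}/\gamma_n)|<+\infty$.

(ii) *Whenever $\sum\nu_n(2-\nu_n)=+\infty$, every orbit of every problem converges weakly to a point of $Z$.*

(iii) *Whenever $\sum\nu_n(2-\nu_n)=+\infty$, every exact orbit of (4.1) with $\phi=\pi/4$ is bounded.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails, and let $\phi=\pi/4$. A step with $\nu=0$ is the identity, and a step with $\nu=2$ is $(p,q)\mapsto(-\gamma q,p/\gamma)$. Taking $\nu_n=\nu_{n+1}=2$ therefore multiplies $|p|$ by $\gamma_{n+1}/\gamma_n$ and $|q|$ by the inverse ratio. Along some set of indices of equal parity, $\sum\log(\gamma_{n+1}/\gamma_n)$ diverges to $+\infty$ or to $-\infty$. Moreover, a single step with $\nu=2$ exchanges the axes.

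Consequently, from any nonzero state at any index, finitely many steps with $\nu_n\in\{0,2\}$ lead to a state of arbitrarily large norm. By continuity, the same is true with $\nu_n\in\,]0,2[$. Concatenate such runs, reaching norms larger than $1,2,3,\dots$, and separate them by single steps with $\nu_n=1$, which are invertible. This contradicts (iii). □

From now on, $\nu_n\equiv1$. Take $\phi=\pi/(2L)$ with $L\ge2$ an integer. By (4.1), $L$ steps of size $1$ followed by $L$ steps of size $1+\eta$ act as
$$(p,0)\mapsto\big(-(1+\eta)\cos^{2L}(\pi/2L)\,p,\ 0\big).\tag{4.2}$$
For any $\eta>0$, the factor has modulus greater than $1$ when $L$ is large. This is parametric resonance. It shows that the exponent $1/2$ implicit in Theorem 3.1 cannot be lowered, even for linear feasibility problems.

**Proposition 4.2** *Let $a\in\,]0,1/2[$. There exist step sizes with $1\le\gamma_n\le1+(n+1)^{-a}$, and two closed subspaces of a Hilbert space, such that the problem defined by their normal cones has an exact orbit with $(x_n)$ unbounded.*

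*Proof.* Suppose that $\gamma_0,\dots,\gamma_{N-1}$ have been chosen, and let $G>0$. Append $L$ repetitions of the pattern in (4.2), with $\eta=(N+2L^2)^{-a}$.

As $L\to+\infty$, the composition of the first $N$ steps tends to the identity. So, for large $L$, some initial state of norm at most $2$ is mapped to $(1,0)$ at index $N$. At the end of the appended block,
$$|p|=(1+\eta)^L\cos^{2L^2}(\pi/2L).$$
This exceeds $G$ for large $L$, since $L\eta\to+\infty$ and the second factor tends to $e^{-\pi^2/4}$. Repeat for $G=1,2,\dots$ and apply Lemma 2.3. □

## 5 Slow changes of the step size

A rotation resonates at a single frequency. To reach the exact threshold we need an orbit that can slow down without losing much of its norm, and for this we use a nonlinear operator.

We prescribe the orbit along a curve and then extend the operator, in the manner of Genel and Lindenstrauss [9] and of Bauschke and Tung [4]. The amplification resembles the growth of waves in the space-time checkerboard materials of Lurie and Weekes [14].

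### 5.1 A travelling proximal orbit

Fix a smooth even function $\psi$ on $\mathbb R$ that is nonincreasing on $[0,+\infty[$, is supported in $[-1,1]$, and has norm $1$ in $L^2(\mathbb R)$. Set
$$\varphi(t)=\psi(\cdot-t),\qquad c(r)=\langle\varphi(t)\mid\varphi(t+r)\rangle.$$
The function $c$ is smooth and even, it vanishes outside $[-2,2]$, and $c(0)=1$. Moreover, $c'\le0$ on $[0,+\infty[$, because $\psi$ is a positive superposition of indicator functions of centered intervals. The quantities
$$\|\varphi(r)-\varphi(0)\|^2=2(1-c(r))\quad\text{and}\quad\|\varphi'(r)-\varphi'(0)\|^2\tag{5.1}$$
are positive for $r\ne0$, constant for $|r|\ge2$, and asymptotic to positive multiples of $r^2$ at $0$. Both are therefore comparable to $\min\{1,r^2\}$.

**Lemma 5.1** *For every $R\ge1$ there exist $\alpha>0$ and $C_R>0$ with the following property. Let $(\lambda_n)_{n<N}$ lie in $[1/R,R]$, and let $(\vartheta_n)_{n<N}$ be positive numbers with $\vartheta_n/2\le\vartheta_{n+1}\le\vartheta_n$ and $\sum\vartheta_n^2\le\alpha$. Then there are points $\zeta_n=\rho_n\varphi(t_n)$, $0\le n\le N$, such that:*

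(i) $\rho_0=1$ *and* $\rho_N\ge1/2$.

(ii) $t_{n+1}-t_n\ge\vartheta_n/(2R)$ *and* $\|\zeta_{n+1}-\zeta_n\|\le C_R\vartheta_n$.

(iii) *The pair $(0,0)$ and the pairs $(\zeta_{n+1},v_n)$, where $v_n=(\zeta_n-\zeta_{n+1})/\lambda_n$, form a monotone set.*

*Proof.* Constants may depend on $R$ and $\psi$. We first claim that
$$|c(r+\theta)-c(\theta)c(r)-\theta c'(r)|\le C_1\theta^2(1-c(r))\quad\text{if } r>0\text{ and }|\theta|\le4R^2r.\tag{5.2}$$
The expression inside the absolute value vanishes at $\theta=0$, and so does its derivative in $\theta$. Its second derivative in $\theta$ is
$$\big(c''(r+\theta)-c''(\theta)\big)+c''(\theta)(1-c(r)).$$
Since $|c'''(t)|\le C|t|$, the first term has modulus at most $C\min\{1,r(r+|\theta|)\}\le C(1-c(r))$. This proves (5.2).

Set $\kappa=RC_1$. By the intermediate value theorem, choose $\theta_n\in\,]0,\lambda_n\vartheta_n]$ such that
$$\theta_n(1+\kappa\lambda_n\vartheta_n^2)=\lambda_n\vartheta_nc(\theta_n).\tag{5.3}$$
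Starting from $t_0=0$ and $\rho_0=1$, define
$$t_{n+1}=t_n+\theta_n,\qquad\frac{\rho_n}{\rho_{n+1}}=\frac{\lambda_n\vartheta_n}{\theta_n}=\frac{1+\kappa\lambda_n\vartheta_n^2}{c(\theta_n)}.$$
For small $\alpha$, these ratios lie in $[1,1+C\vartheta_n^2]$ and their product is at most $2$. This gives (i) and (ii). By (5.3),
$$v_n=\rho_{n+1}\Big(\frac{\vartheta_n}{\theta_n}\big(\varphi(t_n)-c(\theta_n)\varphi(t_{n+1})\big)+\kappa\vartheta_n^2\varphi(t_{n+1})\Big).$$
In particular, $\langle\zeta_{n+1}\mid v_n\rangle=\kappa\rho_{n+1}^2\vartheta_n^2\ge0$.

Now let $n<m$, and write $r=t_{m+1}-t_{n+1}$, $\rho=\rho_{n+1}$ and $\rho'=\rho_{m+1}$. We have $\theta_m\le r$ and $\theta_n\le2R\vartheta_{n+1}\le4R^2r$. Apply (5.2) with $\theta=\theta_n$ and use $C_1\theta_n\le\kappa\vartheta_n$. This gives
$$\rho^{-1}\langle\varphi(t_{m+1})\mid v_n\rangle\le\vartheta_nc'(r)+C_1\vartheta_n\theta_n(1-c(r))+\kappa\vartheta_n^2c(r)\le\vartheta_nc'(r)+\kappa\vartheta_n^2.$$
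In the same way, (5.2) with $\theta=-\theta_m$ gives
$$\rho'^{-1}\langle\varphi(t_{n+1})\mid v_m\rangle\le-\vartheta_mc'(r)+\kappa\vartheta_m^2.$$
Since $(\vartheta_n-\vartheta_m)c'(r)\le0$ and $\rho\ge\rho'$, we conclude that
$$\begin{aligned}\langle\zeta_{n+1}-\zeta_{m+1}\mid v_n-v_m\rangle&\ge\kappa\big(\rho^2\vartheta_n^2+\rho'^2\vartheta_m^2-\rho\rho'(\vartheta_n^2+\vartheta_m^2)\big)\\&=\kappa(\rho-\rho')(\rho\vartheta_n^2-\rho'\vartheta_m^2)\ge0.\qquad\square\end{aligned}$$

### 5.2 Main result

**Theorem 5.2** *Let $(\gamma_n)$ and $(\bar\gamma_k)$ lie in $[1/\Gamma,\Gamma]$. Let $(\vartheta_n)$ be positive, nonincreasing and square-summable, and let $(I_k)$ be finite intervals of $\mathbb N$ with $\max I_k<\min I_{k+1}$. Suppose that:*

(i) $\sum_{n\in I_k}\vartheta_n\ge1$ *for every $k$.*

(ii) $\sum_{n\in I_k}\vartheta_n|\gamma_n-\bar\gamma_k|=o(|\bar\gamma_{k+1}-\bar\gamma_k|)$.

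(iii) $\sum_k|\bar\gamma_{k+1}-\bar\gamma_k|=+\infty$.

*Then some problem has an unrelaxed orbit with $(x_n)$ unbounded. If $\gamma_n=\bar\gamma_k$ on each $I_k$, this orbit can be taken exact.*

*Proof.* Set $\vartheta_0'=\vartheta_0$ and $\vartheta_n'=(\vartheta_{n-1}'+\vartheta_n)/2$. Then
$$\vartheta_{n-1}'/2\le\vartheta_n'\le\vartheta_{n-1}'\quad\text{and}\quad0\le\vartheta_n'-\vartheta_n=\vartheta_{n-1}'-\vartheta_n'.$$
In particular, $\vartheta'-\vartheta$ is summable and $\vartheta'$ is square-summable.

Fix $G>0$. Discard finitely many intervals and relabel the others $I_1,I_2,\dots$, so that $n_*=\min I_1$ is as large as needed below. Write $\ell_k=\log\bar\gamma_k$. By (iii), there is $p$ such that
$$G\le\sum_{k=1}^{p-1}|\ell_{k+1}-\ell_k|\le G+2\log\Gamma.\tag{5.4}$$
Set $N=1+\max I_p$. Let $\tilde\gamma_n=\bar\gamma_k$ on $I_k$ for $1\le k\le p$, and $\tilde\gamma_n=\gamma_n$ elsewhere. We first construct an exact orbit for $(\tilde\gamma_n)$.

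*Step 1: scalar parameters.* Set $\sigma_0=\sigma_p=1$. For $0<k<p$, choose $\sigma_k\in\{-1,1\}$ with $\sigma_k(\ell_k-\ell_{k+1})\ge0$. Define
$$m_0=1,\qquad m_k=m_{k-1}\bar\gamma_k^{\,\sigma_k-\sigma_{k-1}}.\tag{5.5}$$
For $1\le k\le p$, summation by parts gives
$$\log m_k=\sum_{j=1}^{k-1}|\ell_j-\ell_{j+1}|+\sigma_k\ell_k-\ell_1.$$
Hence $m_p\ge e^G/\Gamma^2$ and $|\log m_k|\le G+4\log\Gamma$.

For $n<N$, let $k(n)$ be the number of indices $k$ with $\min I_k\le n$, and set
$$\lambda_n=\tilde\gamma_n^{\,\sigma_{k(n)}}/m_{k(n)}.$$
These numbers lie in $[1/R,R]$, where $R=e^G\Gamma^5$ does not depend on $n_*$.

Apply Lemma 5.1 to $(\lambda_n)$ and to the numbers $4R\vartheta'_{\max\{n,n_*\}}$. This is possible for large $n_*$: since $\vartheta'$ is monotone and square-summable,
$$n_*(\vartheta'_{n_*})^2+\sum_{n\ge n_*}(\vartheta_n')^2\to0.$$
By (i) and Lemma 5.1(ii), $t_n$ advances by at least $2$ during the steps of each $I_k$.

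*Step 2: the problem.* Cut $\mathbb R$ at the points $t_{\min I_k}+1$, $1\le k\le p$, into consecutive intervals $\Omega_0,\dots,\Omega_p$. Let $V\subset L^2(\mathbb R)$ consist of the functions supported in the union of those $\Omega_k$ for which $\sigma_k=1$. On $\Omega_k$, the operator $M_\gamma$ is then multiplication by $\gamma^{-\sigma_k}$.

Let $D$ be multiplication by $\sqrt{m_k}$ on $\Omega_k$. Since $D$ is self-adjoint, $(0,0)$ and the pairs $(D\zeta_{n+1},D^{-1}v_n)$ form a monotone set. Extend it to the graph of a maximal monotone operator $K$, and set $z_n=D\zeta_n$.

Let $k=k(n)$. The function $v_n$ is supported in $[t_n-1,t_{n+1}+1]$. Up to endpoints, this interval lies in $\Omega_{k-1}\cup\Omega_k$ if $k\ge1$ and $n\in I_k$, and in $\Omega_k$ otherwise. The multiplier $\lambda_nM_{\tilde\gamma_n}D^2$ equals $1$ on $\Omega_k$. If $n\in I_k$, it also equals $1$ on $\Omega_{k-1}$, by (5.5). In both cases,
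$$M_{\tilde\gamma_n}(z_n-z_{n+1})=\lambda_nM_{\tilde\gamma_n}Dv_n=D^{-1}v_n\in Kz_{n+1}.$$
By Lemma 2.2, $(z_n)_{n\le N}$ is an exact orbit of the problem $(V,K)$ for the step sizes $(\tilde\gamma_n)$. Since $\zeta_0$ and $\zeta_N$ are supported in $\Omega_0$ and $\Omega_p$ respectively,
$$\|z_0\|=1,\qquad\|x_N\|=\|z_N\|\ge\sqrt{m_p}/2\ge e^{G/2}/(2\Gamma).$$

*Step 3: the errors.* Regard the same sequence as an orbit for $(\gamma_n)$. By Lemma 2.1(iv), (1.1) and Lemma 5.1(ii), its total error is at most
$$C\sum_{k=1}^p\sum_{n\in I_k}\vartheta_n'|\gamma_n-\bar\gamma_k|,$$
where $C$ depends on $G$ but not on $n_*$. This tends to $0$ as $n_*\to+\infty$, by (ii), (5.4) and the summability of $\vartheta'-\vartheta$. It vanishes if $\gamma_n=\bar\gamma_k$ on each $I_k$. Lemma 2.3 completes the proof. □

### 5.3 Consequences

**Corollary 5.3** *Let $\beta\ge0$, let $(\delta_n)$ be nonnegative, and let $(\eta_n)$ be nonnegative and nonincreasing. The following are equivalent.*

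(i) *Every sequence $(\gamma_n)$ in $[1/\Gamma,\Gamma]$ that satisfies (1.3) for some $(g_n)$ in $[1/\Gamma,\Gamma]$ is admissible.*

(ii) $\sum\delta_n<+\infty$ *and* $\sum\eta_n^2<+\infty$.

*If (ii) fails, one of these sequences converges to $1$ and produces, for some problem, an exact orbit with $(x_n)$ unbounded.*

*Proof.* Theorem 3.1 gives (ii)⇒(i).

Suppose that $\sum\delta_n=+\infty$. Let $\bar\gamma_k=1$ for even $k$ and $\bar\gamma_k=1+(\Gamma-1)/k$ for odd $k$. Move $\gamma_n=g_n$ monotonically from each level to the next, with increments at most $\delta_n$. Each move takes finitely many steps. Stay at level $\bar\gamma_k$ during an interval $I_k$ such that $\sum_{n\in I_k}1/(n+1)\ge1$. Theorem 5.2 applies with $\vartheta_n=1/(n+1)$.

Suppose now that $\sum\eta_n^2=+\infty$. Replace $\eta_n$ by $\min\{\eta_n,a/\sqrt{n+1}\}$, where $a=\min\{1,\Gamma-1\}$. The series of squares still diverges. Otherwise the new sequence, being monotone, would be $o(1/\sqrt n)$ and so eventually equal to the old one. Set
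$$\vartheta_n=\frac{\eta_n}{1+\sum_{j\le n}\eta_j^2}.$$
This sequence is nonincreasing and at most $1$. By the Abel–Dini theorem, $\sum\vartheta_n^2<+\infty$ and $\sum\eta_n\vartheta_n=+\infty$. Partition $\mathbb N$ into consecutive intervals $I_k$ with $1\le\sum_{n\in I_k}\vartheta_n\le2$. Since
$$2\eta_{\max I_k}\ge\sum_{n\in I_{k+1}}\eta_n\vartheta_n,$$
the series $\sum_k\eta_{\max I_k}$ diverges. By monotonicity, so does its part with $k$ odd. Take $\gamma_n=1$ on $I_k$ for even $k$, and $\gamma_n=1+\eta_{\max I_k}$ on $I_k$ for odd $k$. Then (1.3) holds with $g_n\equiv1$, and Theorem 5.2 applies. □

Waiting a long time between changes does not remove the need for (1.2).

**Corollary 5.4** *Let $0=n_0<n_1<\cdots$ have nondecreasing gaps $L_k=n_{k+1}-n_k$ with $\sum1/L_k<+\infty$. Let $(\gamma_n)$ lie in $[1/\Gamma,\Gamma]$ and be constant on each interval $[n_k,n_{k+1}[$. Then $(\gamma_n)$ is admissible if and only if (1.2) holds. If (1.2) fails, some problem has an exact orbit with $(x_n)$ unbounded.*

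*Proof.* Apply Theorem 3.1, and Theorem 5.2 with $\vartheta_n=1/L_k$ on $I_k=[n_k,n_{k+1}[$. □

## 6 Abrupt changes of the step size

In this section $\mathcal H=\mathcal G\times\mathcal G$ for a real Hilbert space $\mathcal G$, the subspace $V$ is the diagonal, and $K=K_1\times K_2$. Set
$$h_n=\frac{\gamma_n+\gamma_n^{-1}}2,\qquad s_n=\frac{\gamma_n-\gamma_n^{-1}}2,$$
so that $1\le h_n\le\Gamma$ and $|s_n|<h_n$. By Lemma 2.2, an exact step from $z_n=(p_n,q_n)$ is described by
$$p_n=p_{n+1}+h_nv_n+s_nv_n',\qquad q_n=q_{n+1}+s_nv_n+h_nv_n',\tag{6.1}$$
where $v_n\in K_1p_{n+1}$ and $v_n'\in K_2q_{n+1}$. In both constructions below, $p_n$ moves slowly. A change of step size excites $q_n$, whose reaction increases the norm of $p_n$.

### 6.1 A necessary condition

**Theorem 6.1** *Let $(\gamma_n)$ lie in $[1/\Gamma,\Gamma]$, let $\nu_n\equiv1$, and set $Q_N=\sum_{n<N}|\gamma_{n+1}-\gamma_n|^2$.*

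(i) *If $\limsup Q_N/N>0$, some problem in $\mathbb R^4$ with linear graphs has an exact orbit with $\limsup\|x_n\|^{1/n}>1$.*

(ii) *If $\sup Q_N/\sqrt N=+\infty$, some problem with linear graphs has an exact orbit with $(x_n)$ unbounded.*

*Proof.* Take $\mathcal G=\mathbb C$, $0<\theta\le1/(6\Gamma)$ and $\delta=i/10$. Let $K_1$ and $K_2$ be multiplication by $i\theta$ and by $1/\delta$. Both are skew, hence maximal monotone.

We seek the orbit starting at $(1,0)$ in the form $q_n=i\theta\delta\omega_np_n$, with $\omega_0=0$. With $\mu_n=h_n+s_n\omega_{n+1}$, equations (6.1) become
$$p_n=(1+i\theta\mu_n)p_{n+1},\qquad h_n\omega_{n+1}+s_n=\delta(\omega_n-\omega_{n+1}+i\theta\mu_n\omega_n).\tag{6.2}$$
The second equation has the solution
$$\omega_{n+1}=\frac{\delta\omega_n(1+i\theta h_n)-s_n}{h_n+\delta-i\theta\delta s_n\omega_n}.$$
If $|\omega_n|\le2$, the numerator has modulus at most $1.4h_n$ and the denominator has modulus at least $0.7h_n$. By induction, $|\omega_n|\le2$ and $|\mu_n|\le3\Gamma$. In particular, $|\theta\mu_n|\le1/2$, so the first equation determines $p_{n+1}$.

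Set $\tau_n=s_n/h_n$, $\chi_n=\omega_{n+1}+\tau_n$, $e_n=i\theta\mu_n\omega_n$, and $\tau_{-1}=\chi_{-1}=0$. Then $|\tau_n|\le1$, $|\chi_n|\le3$ and $|e_n|\le6\Gamma\theta\le1$. Moreover, (6.2) gives
$$h_n\chi_n=\delta(\tau_n-\tau_{n-1}+\chi_{n-1}-\chi_n+e_n).\tag{6.3}$$
Below, sums and $\ell^2$ norms are taken over $0\le n<N$. Let $Q=\sum(\tau_n-\tau_{n-1})^2$. By (6.3), $10\|\chi\|\le\sqrt Q+2\|\chi\|+\|e\|$, so that $\|\chi\|\le(\sqrt Q+\|e\|)/8$. Summation by parts yields
$$\sum\tau_n(\tau_n-\tau_{n-1})\ge\frac Q2,\qquad\Big|\sum\tau_n(\chi_{n-1}-\chi_n)\Big|\le\sqrt Q\,\|\chi\|+3\le\frac Q4+\frac{\|e\|^2}{32}+3.$$
Now $\operatorname{Im}\mu_n=\tau_n\operatorname{Im}(h_n\chi_n)$. Hence (6.3) implies
$$\sum\operatorname{Im}\mu_n\ge\frac1{10}\Big(\frac Q4-3-7\Gamma\theta N\Big).$$
Since $\log|1+i\theta\mu|\le-\theta\operatorname{Im}\mu+\theta^2|\mu|^2/2$, it follows from (6.2) that
$$\log|p_N|\ge\frac{\theta Q}{40}-1-6\Gamma^2\theta^2N.$$
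Next, $\tau_n=(\gamma_n^2-1)/(\gamma_n^2+1)$, so $Q\ge Q_{N-1}/C$. Also, $\|x_N\|=|p_N+q_N|/\sqrt2\ge|p_N|/2$. We arrive at
$$\log\|x_N\|\ge C^{-1}\theta Q_N-C(1+\theta^2N).\tag{6.4}$$
For (i), fix a sufficiently small $\theta$. For (ii), take $\theta=1/(6\Gamma\sqrt N)$ along a sequence of indices with $Q_N/\sqrt N\to+\infty$, and apply Lemma 2.3. □

**Corollary 6.2** *A periodic sequence in $]0,+\infty[$ is admissible if and only if it is constant. If the $\gamma_n$ are independent with a common nondegenerate law on $[1/\Gamma,\Gamma]$, there are a problem in $\mathbb R^4$ and a starting point for which the exact unrelaxed orbit is almost surely unbounded.*

*Proof.* In the nonconstant periodic case, $Q_N/N$ has a positive limit. In the random case it tends almost surely to twice the variance. The choice of $\theta$ in (6.4) depends only on this limit and on $\Gamma$. □

### 6.2 Isolated changes

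For the following nonconvergent sequences, the condition of Theorem 3.1 is also necessary.

**Theorem 6.3** *Let $\gamma\ne\gamma'$ be positive, and let $(n_k)$ have nondecreasing gaps $L_k=n_{k+1}-n_k\ge2$. Set $\gamma_n=\gamma$ at the indices $n_k$ and $\gamma_n=\gamma'$ elsewhere. Then $(\gamma_n)$ is admissible if and only if $\sum1/L_k<+\infty$.*

*Proof.* After multiplying $A$ and $B$ by $\gamma'$, we may assume that $\gamma'=1$.

If the series converges, apply Theorem 3.1 with $g_n\equiv1$, $\beta=|\gamma-1|$, $\eta_n=\beta/L_k$ on $[n_k,n_{k+1}[$, and $\eta_n=0$ for $n<n_0$. Condition (ii) there holds because an interval containing $j$ of the indices $n_k$ contains $j-1$ full gaps.

Suppose that the series diverges. If $(L_k)$ is bounded, Theorem 6.1 applies, so assume that $L_k\to+\infty$. For $n_k\le n<n_{k+1}$, set
$$\vartheta_n=\frac1{L_k\big(1+\sum_{j\le k}1/L_j\big)}.$$
This sequence is nonincreasing. By the Abel–Dini theorem, $\sum\vartheta_n^2<+\infty$ and $\sum_k\vartheta_{n_k}=+\infty$.

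We use the curve $\varphi$ of section 5.1. For vectors $y,y'$ of equal norm and $a,a'\ge0$,
$$\|ay-a'y'\|^2=(a-a')^2\|y\|^2+aa'\|y-y'\|^2.$$
Since the two quantities in (5.1) are comparable, there is $\kappa>0$ such that
$$2\kappa\|a\varphi(t)-a'\varphi(t')\|\le\|a\varphi'(t)-a'\varphi'(t')\|\qquad(a,a'\ge0,\ t,t'\in\mathbb R).\tag{6.5}$$

Fix $G\ge2$ and a large index $l=n_j\ge1$. Constants may depend on $\gamma$ and $G$, but not on $j$. Starting from $t_l=0$ and $\rho_l=1$, define
$$t_{n+1}=t_n+\Big(h_n-\frac{s_n^2}{2h_n}\Big)\vartheta_n,\qquad\rho_{n+1}=\Big(1+\frac{\kappa s_n^2}{2h_n}\vartheta_n\Big)\rho_n.$$
At the indices $n_k$, the pair $(h_n,s_n)$ takes a fixed value $(h,s)$ with $s\neq0$. Elsewhere it equals $(1,0)$. Hence there is a first index $N$ with $\rho_N\ge G$, and
$$\rho_N\le C,\qquad\sum_{l\le n_k<N}\vartheta_{n_k}\le C.\tag{6.6}$$
Set $p_n=\rho_n\varphi(t_n)$ for $l\le n\le N$. For $l\le n<N$, set
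$$a_n=\vartheta_n\rho_{n+1}\varphi'(t_{n+1}),\qquad b_n=\vartheta_np_{n+1}.$$

*The operator $K_1$.* We have $\langle p_{n+1}\mid a_n\rangle=0$ and, for $n<m$,
$$\langle p_{n+1}-p_{m+1}\mid a_m-a_n\rangle=\rho_{n+1}\rho_{m+1}(\vartheta_m-\vartheta_n)\,c'(t_{m+1}-t_{n+1})\ge0.$$
So there is a maximal monotone $K_1$ with $0\in K_10$ and $-a_n\in K_1p_{n+1}$.

*The operator $K_2$.* At the indices $n=n_k\in[l,N[$, set
$$q_{n+1}=\frac s2(a_n+\kappa b_n),\qquad v_n'=\frac s{2h}(a_n-\kappa b_n).$$
Let $\Delta$ denote the difference between two such pairs, or between one of them and $(0,0)$. By (6.5),
$$\langle\Delta q\mid\Delta v'\rangle=\frac{s^2}{4h}\big(\|\Delta a\|^2-\kappa^2\|\Delta b\|^2\big)\ge\frac{3s^2}{16h}\|\Delta a\|^2\ge\mu\|\Delta q\|^2,$$
where $\mu=1/(3h)$. So there is $K_2$ such that $K_2-\mu\,\mathrm{Id}$ is maximal monotone, $0\in K_20$, and $v_n'\in K_2q_{n+1}$.

Set $q_l=0$, and $q_{n+1}=J_{K_2}q_n$ at the other indices $n\in[l,N[$. The map $J_{K_2}$ fixes $0$ and is a contraction with constant $1/(1+\mu)$. Therefore, whenever $l\le n_k$ and $n_{k+1}\le N$,
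$$\|q_{n_{k+1}}\|\le C(1+\mu)^{-L_k}\vartheta_{n_k}.\tag{6.7}$$

*The errors.* Take $v_n=-a_n$ in (6.1). By Taylor's formula, the first equation holds up to a defect of norm at most $C\vartheta_n^2$. The second holds exactly, except at the indices $n_k$, where its right-hand side is $0$ and the defect is $q_{n_k}$. Thus $z_{n+1}=(p_{n+1},q_{n+1})$ is the exact step from a point that differs from $z_n$ by these defects. By Lemma 2.1(i)–(ii), the error is at most $C$ times their norm.

Set $z_n=0$ for $n<l$, which adds one error of size $1$. By (6.6) and (6.7), the total error is at most
$$1+C\sum_{n\ge l}\vartheta_n^2+C(1+\mu)^{-L_j},$$
which is at most $2$ for large $j$. Finally, $\|q_N\|\le C\vartheta_l$, so $\|x_N\|=\|p_N+q_N\|/\sqrt2\ge G/2$ for large $j$. By Lemma 2.3, $(\gamma_n)$ is not admissible. □

**Remark 6.4** The divergent orbit in Theorem 6.3 uses summable errors. For $n_k=\lfloor k^a\rfloor$ with $1<a<2$, Theorem 6.1(ii) gives an exact one. For $a>2$ the sequence is admissible by Remark 3.2, so the exponent $1/2$ in Theorem 6.1(ii) is optimal.

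Two questions are not settled here. First, our conditions do not decide every individual sequence. For example, $\gamma_n=2+(-1)^n(n+1)^{-a}$ is admissible for $a>1/2$ and not admissible for $0\le a<1/4$, while the remaining range is undecided. Second, the operators constructed in sections 5 and 6 need not be subdifferentials. For convex minimization, our negative results are only those of section 4.
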